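\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\op}{\mathrm{op}}

\title{A Short Proof of the Signal-Plus-Noise Decomposition\\ of Nonlinear Spiked Random Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the signal-plus-noise decomposition of Moniri and Hassani for element-wise transforms of spiked random matrices. The earlier proof expands the matrix by Taylor's formula and controls the random terms with a theorem on the norm of Wigner-type matrices. We instead show directly that the change caused by the spike stays close to its mean, for all spikes at once. This takes one scalar inequality and one rounding step, with no input from random matrix theory. The proof covers every signal strength in the original theorem, noise entries with different laws, and signals that depend on the noise. It also gives the correct decomposition for functions such as the ReLU and the absolute value. Finally, we show by examples that two hypotheses used tacitly in the original proof cannot be dropped.
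\end{abstract}

\section{Introduction}

A spiked random matrix is the sum of a noise matrix and a low-rank signal, and it is the standard setting for analyzing spectral methods. When the entries are seen through a function $f:\R\to\R$, the rank-one model becomes
\begin{align}\label{eq:model}
    \bY=\frac{1}{\sqrt n}\,f\left(\bW+\lambda\sqrt n\,\vx\vx^\top\right).
\end{align}
Here $\bW\in\R^{n\times n}$ is the noise, $\vx\in\R^n$ is a signal with entries of size about $n^{-1/2}$, and the signal strength is $\lambda=c_\lambda n^\alpha$ with $0\le\alpha<1/2$. Moniri and Hassani \cite[Theorem 3.3]{MH} showed that, up to an error that vanishes in operator norm, $\bY$ is the sum of $f(\bW)/\sqrt n$ and finitely many terms built from the element-wise powers of $\vx$.

Their proof expands $\bY$ around $\bW$ and then replaces each random coefficient $f^{(k)}(\bW)$ by its mean. This paper shows that the work is lighter when the mean is taken first. The spike moves each of the $n^2$ entries by a polynomially small amount, and it has only $n$ free parameters. An operator norm is already a supremum over the $2n$ coordinates of two test vectors, so we can add the $n$ coordinates of the spike to the same supremum. A single estimate then removes all the randomness, and it only remains to expand a deterministic function of one variable.

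\subsection{Exemplar Applications}

\paragraph{Transformed Block Models.} In a weighted graph with communities, the law of an edge weight depends on the labels of its endpoints. The analysis of such graphs in \cite[Section 4.2]{MH} therefore needs noise entries with different laws. We keep this generality.

\paragraph{Unsigned and Rectified Observations.} The functions $f(w)=|w|$ and $f(w)=\max(w,0)$ describe measurements that lose signs or negative values. Taylor's formula fails at their kinks. Our probabilistic estimate uses only a Lipschitz bound, so it applies to them unchanged.

\subsection{Contributions}

\begin{itemize}
    \item Section~\ref{sec:main} states the decomposition and the one estimate behind it. The complete proof, in Sections~\ref{pf:scalar}--\ref{pf:uniform}, uses only Taylor's formula and the inequalities of Jensen and Markov. It needs no matrix norm theorem, truncation, symmetrization, or counting of walks.
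    \item Section~\ref{sec:app} extends the decomposition to functions with kinks, by the same proof.
    \item Section~\ref{sec:examples} shows that the statement printed in \cite{MH} needs two hypotheses that appear only in its proof: independence of the noise entries, and enough regularity of $f$ for Taylor's formula. We prove the theorem with these two hypotheses made explicit and with no others added.
\end{itemize}

\subsection{Prior Works on Decompositions and Norm Bounds}

The proof in \cite[Section A.1]{MH} is the closest earlier work, and the only proof we know at this level of generality. It bounds a random remainder matrix in Frobenius norm, writes each Hadamard product as a conjugation by a diagonal matrix, and applies a norm theorem to every centered matrix $f^{(k)}(\bW)-\E f^{(k)}(\bW)$. The norm theorem is quoted from \cite{EM}, where it rests on results about the extreme eigenvalues of Wigner-type matrices. One could substitute Lata\l a's inequality \cite{Lat} or a trace-moment computation, but the proof would still consist of a norm theorem together with a reduction to it.

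For identically distributed noise and an independent signal, Guionnet, Ko, Krzakala, Mergny and Zdeborov\'a \cite{GKKMZ} had already combined Taylor's formula with norm bounds. They reach locally Lipschitz functions by smoothing $f$, conditioning on the signal, and applying Lata\l a's inequality. Feldman \cite{Fel} uses orthogonal polynomials and also allows jumps. Chan and Lee \cite{CL} study linear spectral statistics for a deterministic spike of constant strength. They separate each entry from its shifted mean $s\mapsto\E f(W_{ij}+s)$ and impose regularity on that mean. We make the same separation.

Our tools are known. Discretizing the test vectors is the usual net argument for sub-Gaussian matrices \cite[Section 4.4]{Ver}, and bounding an expected maximum by a sum of exponentials is standard \cite[Section 2.5]{BLM}. Franguridi and Moon \cite{FM} bound operator norms uniformly over a parameter, for sub-Gaussian entries, by chaining. The self-normalized inequality that lets us avoid tail assumptions is a weak form of one due to Bercu and Touati \cite{BT}; see also \cite{Del}. Our contribution is to apply these tools to the unexpanded matrix, with the signal included in the net, which makes the matrix expansion unnecessary.

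\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. Functions act on matrices entry by entry. The Hadamard product is $\circ$, and $\vx^{\circ k}$ has entries $x_i^k$. The symbols $O_\sP$, $o_\sP$ and $\Theta_\sP$ denote orders in probability as $n\to\infty$. Constants never depend on $n$, $i$ or $j$.

\section{Review of a Self-Normalized Inequality}

Noise entries with bounded moments need not have exponential moments. Subtracting a square in the exponent removes this difficulty. The following is a weak form of \cite[Lemma 2.1]{BT}, and Section~\ref{pf:scalar} proves it in two lines.

\begin{lemma}\label{lem:scalar}
If $\E X=0$ and $\E X^2<\infty$, then $\E\, e^{X-X^2}\le e^{\E X^2}$.
\end{lemma}

\section{Signal-Plus-Noise Decomposition}\label{sec:main}

Fix an integer $\ell\ge1$, which will be the number of signal terms. We work under two conditions.

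\begin{condition}[Noise and Signal]\label{cond:noise}
The matrix $\bW$ and the vector $\vx$ satisfy the following.
\begin{itemize}
    \item The pairs $(W_{ij},W_{ji})$, $i\le j$, are independent, and $\sup_{n,i,j}\E|W_{ij}|^p<\infty$ for every $p\ge1$.
    \item For every $\delta>0$, we have $\sP\left(\|\vx\|_\infty\le n^{\delta-1/2}\right)\to1$.
\end{itemize}
\end{condition}

This includes symmetric matrices with independent entries on and above the diagonal, and matrices whose entries are all independent. The vector $\vx$ may depend on $\bW$ in any way.

\begin{condition}[Regularity and Growth]\label{cond:f}
The function $f$ is $\ell$ times differentiable and $f^{(\ell)}$ is locally absolutely continuous. For some constants $C_f,m_f\ge0$,
\[
    |f^{(k)}(w)|\le C_f(1+|w|)^{m_f},\qquad 1\le k\le \ell+1,
\]
at every point $w$ where the derivative exists.
\end{condition}

If $f^{(\ell+1)}$ exists everywhere and obeys this bound, absolute continuity follows from the mean value theorem.

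\begin{theorem}[Moniri and Hassani]\label{thm:main}
Suppose that Conditions~\ref{cond:noise} and~\ref{cond:f} hold, and that $\lambda=c_\lambda n^\alpha$ with $c_\lambda\in\R$ and $0\le\alpha<\frac{\ell}{2\ell+2}$. Set
\[
    \tilde\bY=\frac1{\sqrt n}f(\bW)+\sum_{k=1}^{\ell}\bH_k,
    \qquad
    \bH_k=\frac{\lambda^kn^{(k-1)/2}}{k!}\left(\E f^{(k)}(\bW)\right)\circ\left(\vx^{\circ k}\vx^{\circ k\top}\right).
\]
Then $\|\bY-\tilde\bY\|_\op=o_\sP(1)$.
\end{theorem}

Section~\ref{pf:main} contains the proof. The range of $\alpha$ includes the interval $[\frac{\ell-1}{2\ell},\frac{\ell}{2\ell+2})$ of \cite{MH}, so every $\alpha\in[0,1/2)$ is covered.

Two of our hypotheses are absent from the printed conditions of \cite{MH}. First, those conditions omit independence, although the proof treats the centered derivative matrices as Wigner-type. Second, they ask for differentiability only almost everywhere, although the proof uses Taylor's formula with a remainder of order $\ell+1$. Either omission makes the statement false, as Section~\ref{sec:examples} shows. In all other respects our conditions follow from theirs. We do not use their assumptions on $\|\bW\|_\op$, on the norms $\|\vx^{\circ k}\|_2$, or on derivatives of order above $\ell+1$.

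The theorem rests on the following estimate.

\begin{proposition}\label{prop:uniform}
Let $n\ge2$, and let $\phi_{ij}:[-1,1]\to\R$, $i,j\in[n]$, be random functions such that the pairs $(\phi_{ij},\phi_{ji})$, $i\le j$, are independent. Suppose that $\phi_{ij}(0)=0$, that $\E\phi_{ij}(s)=0$ for each $s$, and that every $\phi_{ij}$ is $L$-Lipschitz for one random variable $L$ with $\E L^2<\infty$. Then
\[
    \E\sup_{\vy\in[-1,1]^n}\left\|\big[\phi_{ij}(y_iy_j)\big]_{i,j\in[n]}\right\|_\op\le18\sqrt{n\log n\cdot\E L^2}.
\]
\end{proposition}

We prove it in Section~\ref{pf:uniform}. With $\phi_{ij}(s)=sZ_{ij}$ and $\vy=\mathbf 1$, it is a crude norm bound for a centered matrix $[Z_{ij}]$, which is the ingredient that the earlier proof quotes. Letting $\vy$ vary adds $n$ coordinates to a grid and no further step to the argument. In return, we can apply the bound once, to the centered increments of $f$, and never form the derivative matrices or the random remainder matrix.

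\section{Applications to Functions with Kinks}\label{sec:app}

Higher derivatives of $f$ enter the proof only through the deterministic functions
\begin{align}\label{eq:g}
    g_{ij}(s)=\E\left[f(W_{ij}+s)-f(W_{ij})\right],\qquad |s|\le1.
\end{align}
Averaging over the noise can make these functions smooth even when $f$ is not.

\begin{proposition}\label{prop:kink}
Assume Condition~\ref{cond:noise}. Let $f$ be locally absolutely continuous, with $|f'(w)|\le C_f(1+|w|)^{m_f}$ almost everywhere. Suppose that deterministic matrices $\bA_1,\dots,\bA_\ell$ and a constant $K$ satisfy
\begin{align}\label{eq:profile}
    \Big|g_{ij}(s)-\sum_{k=1}^\ell[\bA_k]_{ij}\frac{s^k}{k!}\Big|\le K|s|^{\ell+1},\qquad |s|\le1,\quad i,j\in[n].
\end{align}
Then, for $\lambda$ as in Theorem~\ref{thm:main}, the conclusion of that theorem holds with $\bA_k$ in place of $\E f^{(k)}(\bW)$.

If $W_{ij}\sim\mathsf N(0,\sigma_{ij}^2)$ with all $\sigma_{ij}$ in a fixed compact subset of $(0,\infty)$, then \eqref{eq:profile} holds for every $\ell$ with
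\[
    [\bA_k]_{ij}=\sigma_{ij}^{-k}\,\E\left[f(\sigma_{ij}Z)\,\mathrm{He}_k(Z)\right],
\]
where $Z\sim\mathsf N(0,1)$ and $\mathrm{He}_k$ is the $k$-th probabilists' Hermite polynomial.
\end{proposition}

The proof is in Section~\ref{pf:kink}. For identically distributed noise, these are the coefficients that govern the leading spike in \cite{GKKMZ,Fel}. Here we obtain all $\ell$ terms, with a variance profile, and without assuming that $\vx$ is independent of $\bW$.

\section{Examples}\label{sec:examples}

Both examples below satisfy Conditions 3.1 and 3.2 as printed in \cite{MH}, and in both the conclusion fails. We take $\vx=\mathbf 1/\sqrt n$ and $c_\lambda=1$. The printed requirement $\|\bW\|_\op=\Theta_\sP(\sqrt n)$ holds for the symmetric Gaussian and sign matrices used here: see \cite[Section 4.4]{Ver} for the upper bound, and use the length of one row for the lower bound.

\paragraph{5.1. Dependent Noise.} Let $\bW=\xi\mathbf R$, where $\mathbf R$ is a symmetric matrix of independent uniform signs and $\xi$ is uniform on $\{1,2\}$. Take $f(w)=w^3/3$, $\alpha=0$ and $\ell=1$. Then $f'(W_{ij})=\xi^2$ has mean $5/2$, and expanding the cube gives
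\[
    \bY-\tilde\bY=\Big(\xi^2-\frac52+\frac1{3n}\Big)\vx\vx^\top+n^{-3/2}\,\bW.
\]
Since $\|\bW\|_\op\le2n$, the norm of this matrix tends to $3/2$.

\paragraph{5.2. Differentiability Almost Everywhere.} Let $\bW$ be symmetric with independent $\mathsf N(0,1)$ entries on and above the diagonal. Take $f(w)=|w|$, $\alpha=1/4$ and $\ell=2$. The pointwise derivatives satisfy $\E f'(Z)=\E f''(Z)=0$, so $\tilde\bY=f(\bW)/\sqrt n$. On the other hand, $\E[|Z|Z]=0$ and $\E[|Z|(Z^2-1)]=\sqrt{2/\pi}$. Proposition~\ref{prop:kink} therefore gives
\[
    \Big\|\bY-\tilde\bY-\frac1{\sqrt{2\pi}}\,\vx\vx^\top\Big\|_\op=o_\sP(1).
\]
Thus the pointwise derivatives miss a spike of constant size. Feldman \cite[Remark 2.4]{Fel} noted the same effect for a step function.

\section{Conclusion}

We derived the signal-plus-noise decomposition from one uniform concentration estimate and a scalar expansion of the mean. The estimate loses a factor $n^{o(1)}$, which is harmless because the spike moves each entry by only $n^{\alpha-1/2+o(1)}$. It relies on a Lipschitz bound, so it does not treat functions with jumps; for these, and a signal independent of the noise, see \cite{Fel}.

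\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{pf:scalar}

For real $z$, we have $e^{z^2-z}\ge1-z+z^2>0$ and $(1-z+z^2)(1+z+z^2)=1+z^2+z^4\ge1$. Hence $e^{z-z^2}\le1+z+z^2$, and so $\E\,e^{X-X^2}\le1+\E X^2\le e^{\E X^2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Since $\alpha<\frac{\ell}{2\ell+2}$, we can fix $\delta>0$ so small that
\[
    a=\alpha-\tfrac12+4\delta<0
    \qquad\text{and}\qquad
    b=(\ell+1)\alpha-\tfrac\ell2+(2\ell+3)\delta<0.
\]
Write $\lambda\sqrt n\,\vx\vx^\top=t\,\vy\vy^\top$, where $\vy=n^{1/2-\delta}\vx$ and $t=c_\lambda n^{\alpha-1/2+2\delta}$. The event $\Omega=\{\|\vy\|_\infty\le1\}$ has probability tending to one. Take $n$ large enough that $|t|\le1$.

The variable $M=C_f\max_{i,j}(2+|W_{ij}|)^{m_f}$ bounds $|f'|,\dots,|f^{(\ell+1)}|$ on all the intervals $[W_{ij}-1,W_{ij}+1]$. Bounding the maximum by a sum gives $\E M^p=O(n^2)$ for every $p\ge2$. Choosing $p$ large, we get $\E M\le(\E M^2)^{1/2}\le(\E M^p)^{1/p}=O(n^\delta)$.

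With $g_{ij}$ as in \eqref{eq:g}, define for $|s|\le1$
\[
    \phi_{ij}(s)=f(W_{ij}+ts)-f(W_{ij})-g_{ij}(ts),
    \qquad
    r_{ij}(s)=g_{ij}(ts)-\sum_{k=1}^\ell\frac{(ts)^k}{k!}\,\E f^{(k)}(W_{ij}).
\]
Because $\sqrt n\,[\bH_k]_{ij}=(ty_iy_j)^k\,\E f^{(k)}(W_{ij})/k!$, on $\Omega$ we have the identity
\[
    \sqrt n\,[\bY-\tilde\bY]_{ij}=\phi_{ij}(y_iy_j)+r_{ij}(y_iy_j).
\]

The functions $\phi_{ij}$ satisfy the hypotheses of Proposition~\ref{prop:uniform} with $L=|t|(M+\E M)$. That proposition bounds a supremum over $\vy$, so it applies however $\vx$ depends on $\bW$. The functions $r_{ij}$ are deterministic. Taking expectations in Taylor's formula with integral remainder gives
\begin{align}\label{eq:taylor}
    |r_{ij}(s)|\le|t|^{\ell+1}\,\E M,\qquad |s|\le1.
\end{align}
The norm of the matrix $[r_{ij}(y_iy_j)]$ is at most $n$ times this bound. Therefore
\[
    \E\left[\|\bY-\tilde\bY\|_\op\,1_\Omega\right]
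    \le\left(36\,|t|\sqrt{\log n}+\sqrt n\,|t|^{\ell+1}\right)(\E M^2)^{1/2}
    =O(n^a+n^b)=o(1).
\]
The theorem follows from Markov's inequality and $\sP(\Omega)\to1$. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}\label{pf:uniform}

The case $\E L^2=0$ is trivial, so we rescale to $\E L^2=1$. Let $B$ be the Euclidean unit ball of $\R^n$, and let $T=B\times B\times[-1,1]^n$. The quantity to be bounded is $\E\sup_TQ$, where
\[
    Q(\vu,\vv,\vy)=\sum_{i,j}u_iv_j\,\phi_{ij}(y_iy_j).
\]
Note that $|\phi_{ij}|\le L$, since $\phi_{ij}(0)=0$.

\paragraph{One point.} Fix a point of $T$ and set $\theta=\sqrt{3n\log n}$. Grouping the terms $(i,j)$ and $(j,i)$ writes $\theta Q=\sum_{i\le j}X_{ij}$, where the $X_{ij}$ are independent and centered. Moreover,
\[
    \sum_{i\le j}X_{ij}^2\le2\theta^2L^2\sum_{i,j}u_i^2v_j^2\le2\theta^2L^2.
\]
By independence and Lemma~\ref{lem:scalar},
\begin{align}\label{eq:onepoint}
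    \E\,e^{\theta Q-2\theta^2L^2}
    \le\prod_{i\le j}\E\,e^{X_{ij}-X_{ij}^2}
    \le\exp\Big(\sum_{i\le j}\E X_{ij}^2\Big)\le e^{2\theta^2}.
\end{align}

\paragraph{All points.} Round each of the $3n$ coordinates toward zero to a multiple of $n^{-2}$. This maps $T$ onto a set $T_0\subset T$ with
\[
    |T_0|\le(2n^2+1)^{3n}\le n^{12n}=e^{4\theta^2}.
\]
Rounding moves $u_iv_j$ and $y_iy_j$ by at most $2n^{-2}$ each. It therefore moves each of the $n^2$ terms of $Q$ by at most $4Ln^{-2}$, so $\sup_TQ\le\max_{T_0}Q+4L$. By Jensen's inequality and \eqref{eq:onepoint},
\[
    \theta\,\E\max_{T_0}Q-2\theta^2
    =\E\max_{T_0}\left(\theta Q-2\theta^2L^2\right)
    \le\log\sum_{T_0}\E\,e^{\theta Q-2\theta^2L^2}\le6\theta^2.
\]
Since $\E L\le1$, we conclude that $\E\sup_TQ\le8\theta+4\le18\sqrt{n\log n}$. \qed

\subsection{Proof of Proposition~\ref{prop:kink}}\label{pf:kink}

Repeat Section~\ref{pf:main} with $[\bA_k]_{ij}$ in place of $\E f^{(k)}(W_{ij})$. The treatment of $\phi_{ij}$ uses only the bound on $f'$. Estimate \eqref{eq:taylor} is replaced by $|r_{ij}(s)|\le K|t|^{\ell+1}$, which follows from \eqref{eq:profile}. This proves the first claim.

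For the second, write $\sigma=\sigma_{ij}$ and let $\rho$ be the standard normal density, so that
\[
    \E f(W_{ij}+s)=\frac1\sigma\int f(w)\,\rho\Big(\frac{w-s}{\sigma}\Big)\,dw.
\]
As $f$ grows at most polynomially, we may differentiate under the integral. Using $\rho^{(k)}=(-1)^k\mathrm{He}_k\,\rho$, we obtain
\[
    g_{ij}^{(k)}(s)=\sigma^{-k}\,\E\left[f(\sigma Z+s)\,\mathrm{He}_k(Z)\right],\qquad k\ge1.
\]
For $k=\ell+1$, this is bounded uniformly over $|s|\le1$ and over $\sigma$ in the given compact set. Taylor's formula for $g_{ij}$ at zero now gives \eqref{eq:profile}. \qed

\end{document}
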